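\documentclass{article}
\usepackage{amsmath, amssymb}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\sc Proof:}}{~\hfill$\Box$\par\medskip}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\HH{\mathbb{H}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\zz{\mathbf{z}}
\def\one{\mathbf{1}}
\def\LL{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{Generalized Wigner matrices, the roots of matching polynomials and the rate of convergence to the semicircle law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected characteristic polynomial of a Wigner matrix is a Hermite polynomial. Kornyik and Michaletzky found the two leading terms of the moments of its roots, and concluded that these roots cannot approach the semicircle law faster than at rate $1/n$. We treat symmetric random matrices with independent centered entries whose variances form an arbitrary doubly stochastic matrix $S$. We prove that the Kolmogorov distance between the root distribution of the expected characteristic polynomial and the semicircle law is at most $C\max s_{uv}$, where $C$ is an absolute constant. In particular, for the normalized roots of the matching polynomial of every $d$-regular graph this distance lies between $1/(32d)$ and $C/d$. The proof also gives a local law at each vertex, valid in the whole upper half-plane. Finally, we extend the two-term moment formula to every such $S$, with an explicit bound on the remainder for moments of all orders.
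\end{abstract}

\section{Introduction}

The eigenvalues of a large Wigner matrix and the roots of its expected characteristic polynomial have the same limit distribution. The eigenvalues are known to follow the semicircle law down to small scales even when the entries have different variances, and the largest variance is then the natural small parameter (see \cite{EKYY}). Our subject is the corresponding question for the roots.

\begin{definition}
A variance profile is a symmetric $n\times n$ matrix $S=[s_{uv}]$ with nonnegative entries whose rows sum to $1$. A generalized Wigner matrix with profile $S$ is a real symmetric random matrix $A=[a_{uv}]$ such that the entries $(a_{uv})_{u\le v}$ are independent, $\E a_{uv}=0$ and $\E a_{uv}^2=s_{uv}$. We write $\eps=\max_{u,v}s_{uv}$.
\end{definition}

In the expansion of $\det(xI-A)$, a permutation with a cycle of length at least three contributes a term of mean zero. Hence, as in the work of Godsil and Gutman \cite{GG} and of Forrester and Gamburd \cite{FG},
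\begin{equation}\label{pS}
p_S(x):=\E\det(xI-A)=\sum_{\mathcal M}(-1)^{|\mathcal M|}x^{n-2|\mathcal M|}\prod_{uv\in\mathcal M}s_{uv},
\end{equation}
where $\mathcal M$ runs over the matchings of the complete graph on $[n]=\{1,\dots,n\}$. The roots of $p_S$ are real by the theorem of Heilmann and Lieb \cite{HL}. If $s_{uv}=1/n$ for all $u,v$, then $p_S(x)=n^{-n/2}H_n(\sqrt n\,x)$, where $H_n$ is the monic Hermite polynomial. If $dS$ is the adjacency matrix of a simple $d$-regular graph, then the roots of $p_S$ are those of its matching polynomial, divided by $\sqrt d$.

For Hermite polynomials the semicircle law is classical \cite{Ga}, and the differential equation locates the individual roots with great precision \cite{Sz}. Kornyik and Michaletzky \cite{KM} gave two proofs of this law. They showed that the sum of the $2k^{\rm th}$ powers of the roots of $H_n$ is
\begin{equation}\label{KMformula}
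C_kn^{k+1}-\left(2^{2k-1}-\binom{2k-1}{k}\right)n^k+O_k(n^{k-1}),
\end{equation}
where $C_k$ is the Catalan number, so the rate of convergence is at best $1/n$.

For other profiles no such differential equation is available. Limits of the root distribution were obtained by Csikv\'ari, Frenkel, Hladk\'y and Hubai \cite{CFHH} for dense graph sequences, and Frenkel \cite{Fr} proved weak convergence to the semicircle law for nearly regular graphs of growing degree. Han and Song \cite{HS} compare the moments of the roots of weighted matching polynomials with the Catalan numbers in terms of the largest weight. Kahn and Kim \cite{KK} proved that a uniformly random matching of a $d$-regular graph misses any given vertex with probability asymptotic to $d^{-1/2}$; this amounts to a local semicircle law at the single point $z=i/\sqrt d$. We know of no earlier bound of order $1/d$ on the Kolmogorov distance that holds for all $d$-regular graphs.

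In Section \ref{rate} we prove that the Kolmogorov distance is at most $C\eps$ for every variance profile. There is no logarithmic factor, and nothing is assumed about $n$, the spectrum of $S$ or the cycles of the underlying graph. In Section \ref{moments} we extend (\ref{KMformula}) to every profile and deduce the lower bound $\Tr(S+S^2)/(32n)$. The two bounds have the same order for all regular graphs, and for all profiles with $\eps=O(1/n)$.

\section{The rate in the semicircle law for the roots of $p_S$}\label{rate}

Let $\xi_1,\dots,\xi_n$ be the roots of $p_S$ and let $\mu_S=\frac1n\sum_j\delta_{\xi_j}$. Let $\sigma$ be the semicircle law, with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. On the upper half-plane $\HH$ its Stieltjes transform $m(z)=\int(x-z)^{-1}d\sigma(x)$ satisfies $-1/m=z+m$, $\im m>0$ and $|m|<1$. We write $p_S^v$ for the expected characteristic polynomial of $A$ with row and column $v$ deleted.

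\begin{theorem}\label{main}
There is an absolute constant $C$ such that for every $n$ and every variance profile $S$
\begin{equation}\label{kolm}
d_K(\mu_S,\sigma):=\sup_{x\in\R}\big|\mu_S((-\infty,x])-\sigma((-\infty,x])\big|\le C\eps .
\end{equation}
Moreover, for every $v\in[n]$ and $z\in\HH$
\begin{equation}\label{local}
\left|\frac{p_S^v(z)}{p_S(z)}+m(z)\right|\le\frac{C\eps}{\im z}.
\end{equation}
\end{theorem}

We give each vertex its own variable and multiply the weights by a time parameter. The logarithmic gradient of the resulting polynomial solves a viscous Burgers equation, which we compare with the inviscid equation along characteristics. Characteristics are a familiar tool for local laws of random matrices (see \cite{SW}). Here a direct estimate of the viscous term would lose a logarithm, so we split off its leading part. Lemma \ref{firstorder} controls the effect of that part and Lemma \ref{source} controls the rest.

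Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We use $\|\cdot\|$ for the maximum norm on $\C^n$ and the induced matrix norm, so that $\|S\|=1$. The Euclidean norm is $|\cdot|_2$, and $X\cdot Y=\sum_iX_iY_i$ is the bilinear product. We need two published results.

\begin{proposition}[See \cite{HRS}, Theorem 2.1, for the algebra $\C^n$]\label{dyson}
For $t\ge0$ and $\zz\in\HH^n$ there is exactly one $q=q(t,\zz)\in\HH^n$ such that
\begin{equation}\label{qeq}
1/q_u+z_u+t(Sq)_u=0\qquad(u\in[n]).
\end{equation}
\end{proposition}

\begin{proposition}[Grothendieck's inequality, see \cite{Pi}]\label{groth}
Suppose that a complex matrix $[a_{ww'}]$ satisfies $|\sum a_{ww'}\alpha_w\alpha'_{w'}|\le1$ for all $\alpha,\alpha'\in\C^n$ with $\|\alpha\|,\|\alpha'\|\le1$. Then for all complex vectors $X_w,Y_{w'}$
\[
\Big|\sum a_{ww'}\,X_w\cdot Y_{w'}\Big|\le C\max_w|X_w|_2\max_{w'}|Y_{w'}|_2 .
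\]
\end{proposition}

For $0\le t\le1$ define
\[
P(t,\zz)=\sum_{\mathcal M}(-t)^{|\mathcal M|}\prod_{uv\in\mathcal M}s_{uv}\prod_{w\text{ not covered by }\mathcal M}z_w .
\]
Write $\partial_v=\partial/\partial z_v$. For $V\subseteq[n]$, the derivative $P^V=(\prod_{v\in V}\partial_v)P$ is the same polynomial formed on $[n]\setminus V$. For $v\notin V$ we have
\begin{equation}\label{rec}
P^V=z_vP^{V\cup\{v\}}-t\sum_{u\notin V\cup\{v\}}s_{uv}P^{V\cup\{u,v\}}.
\end{equation}
As in \cite{HL}, downward induction on $|V|$ shows that $P^V\ne0$ and $P^V/P^{V\cup\{v\}}\in\HH$ on $\HH^n$. Let $F=-\log P$ be the continuous branch on $[0,1]\times\HH^n$ with $F(0,\zz)=-\sum_v\log z_v$ (principal values). Put
\[
g=\nabla F,\qquad J=[\partial_ug_v],\qquad D_u=\sum_ws_{uw}\partial_w,\qquad e_u=D_ug_u,\qquad e=\sum_ue_u=\Tr(SJ).
\]
Each $g_v=-P^{\{v\}}/P$ maps $\HH^n$ to $\HH$, and $g_v(1,z\one)=-p_S^v(z)/p_S(z)$. We have $\partial_u\partial_wP/P=g_ug_w-J_{uw}$, which vanishes when $u=w$. Thus (\ref{rec}) with $V=\emptyset$ and the identity $\partial_tP=-\frac12\sum_{u,w}s_{uw}\partial_u\partial_wP$ become
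\begin{align}
1/g_u+z_u+t(Sg)_u&=te_u/g_u,\label{geq}\\
\partial_tF&=\tfrac12\,g\cdot Sg-\tfrac12e.\label{burgers}
\end{align}

The first lemma is based on Godsil's tree of paths \cite{Go}.

\begin{lemma}\label{tree}
If $\im z_w\ge y>0$ for all $w$, then for every $v$ and $j=0,1,2$
\[
\sum_u\big|D_u^j\partial_ug_v\big|\le C\Big(\frac\eps y\Big)^j\,\frac{\im g_v}{y}.
\]
\end{lemma}

\begin{proof}
Consider the sequences $\gamma=(v_0,\dots,v_l)$ of distinct indices with $v_0=v$ and $l\geq0$, and write $\bar\gamma=v_l$. They form a tree with root $(v)$, in which the parent of $\gamma$ is obtained by removing $v_l$. Let $T$ be the real symmetric matrix with entry $\sqrt{ts_{v_{l-1}v_l}}$ between $\gamma$ and its parent, and zeros elsewhere. Let $Z=\diag(z_{\bar\gamma})$, and let $\delta$ be the unit vector at the root. By (\ref{rec}), the vector
\begin{equation}\label{psi}
\psi(\gamma)=-\frac{P^{\{v_0,\dots,v_l\}}}{P}\prod_{i=1}^l\sqrt{ts_{v_{i-1}v_i}}
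\end{equation}
solves $(T-Z)\psi=\delta$. Consequently
\begin{equation}\label{resolvent}
g_v=\delta\cdot(T-Z)^{-1}\delta,\qquad
\partial_ug_v=\sum_{\bar\gamma=u}\psi(\gamma)^2,\qquad
\im g_v=\sum_\gamma\im z_{\bar\gamma}\,|\psi(\gamma)|^2 .
\end{equation}
With $\theta_u=\sum_{\bar\gamma=u}|\psi(\gamma)|^2$ we get $|\partial_ug_v|\le\theta_u$ and $\sum_u\theta_u\le\im g_v/y$. This proves the case $j=0$ with $C=1$.

Let $\mathbf s_u$ be the $u^{\rm th}$ row of $S$. We claim that
\begin{equation}\label{harnack}
\theta_u(\zz+\zeta\mathbf s_u)\le16\,\theta_u(\zz)\qquad\text{for }|\zeta|\le y/(2\eps).
\end{equation}
By the case $j=0$, the logarithmic derivative of $\zeta\mapsto g_u(\zz+\zeta\mathbf s_u)$ has modulus at most $\eps/(y-\eps|\zeta|)$. Hence $|g_u(\zz+\zeta\mathbf s_u)|\le2|g_u(\zz)|$. Since $\theta_v=|g_v|^2$, this settles $u=v$.

For $u\ne v$ let $T',Z',\psi'$ be the objects above formed on $[n]\setminus\{u\}$, and let $N=\diag(\sqrt{s_{u\bar\gamma}})$ on that smaller tree. By (\ref{psi}), $\psi(\gamma,u)=-g_u\sqrt{ts_{u\bar\gamma}}\,\psi'(\gamma)$, so $\theta_u=t|g_u|^2|N\psi'|_2^2$. The shift by $\zeta\mathbf s_u$ replaces $Z'$ by $Z'+\zeta N^2$, and the shifted vector $\psi'_\zeta$ satisfies
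\[
N\psi'_\zeta=N\psi'_0+\zeta\,\big(N(T'-Z')^{-1}N\big)\,N\psi'_\zeta .
\]
The matrix in parentheses has Euclidean operator norm at most $\eps/y$. Therefore $|N\psi'_\zeta|_2\le2|N\psi'_0|_2$, and (\ref{harnack}) follows.

Cauchy's estimate in $\zeta$ now gives $|D_u^j\partial_ug_v|\le16\,j!\,(2\eps/y)^j\theta_u$, and we sum over $u$.
\end{proof}

We turn to the solution $q$ of (\ref{qeq}). Put $b_u=\im q_u$ and
\[
Q=\diag(q_u),\quad B=tQSQ,\quad W=\diag(q_u/b_u),\quad U=\diag(q_u/\bar q_u),\quad
\Pi_{uw}=t|q_u|^2s_{uw}\frac{b_w}{b_u}.
\]
Direct multiplication and the imaginary part of (\ref{qeq}) give
\begin{equation}\label{markov}
WBW^{-1}=U\Pi,\qquad \sum_w\Pi_{uw}=1-\frac{|q_u|^2\im z_u}{b_u}<1 .
\end{equation}
So $B$ has spectral radius less than $1$. By the implicit function theorem, $q$ is smooth in $(t,\zz)$ and holomorphic in $\zz$, with the symmetric Jacobian
\[
J^0=[\partial_uq_v]=(Q^{-2}-tS)^{-1}=Q(I-B)^{-1}Q .
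\]
We set
\[
h=g-q,\qquad e^0_u=D_uq_u,\qquad e^0=\sum_ue_u^0=\Tr(SJ^0),\qquad
\Phi=\tfrac12\Tr\log(I-B)=-\sum_{l\ge1}\frac{\Tr B^l}{2l}.
\]
Both $h$ and $\Phi$ vanish at $t=0$. By uniqueness in Proposition \ref{dyson}, $q(\tau,\zz(\tau))$ is constant along the characteristic
\begin{equation}\label{char}
\zz(\tau)=\zz+(t-\tau)Sq(t,\zz),\qquad0\le\tau\le t .
\end{equation}

Now fix $z\in\HH$ and write
\[
\eta=\im z,\quad m=m(z),\quad b=\im m,\quad \omega_t=z+(1-t)m,\quad \eta_t=\im\omega_t=\eta+(1-t)b .
\]
Since $-1/m=\omega_t+tm$, we have $q(t,\omega_t\one)=m\one$ and
\begin{equation}\label{msize}
b\le|m|\le\min(1,1/\eta_t).
\end{equation}
For $w\in\HH$ and $0\le r<1$ let $\Delta(w,r)=\{\zeta:|\zeta-w|\le r|\zeta-\bar w|\}$. This is the disc with center $\re w+i\frac{1+r^2}{1-r^2}\im w$ and radius $\frac{2r}{1-r^2}\im w$. In particular $\Delta(w,r)+a\Delta(w',r)=\Delta(w+aw',r)$ for $a\ge0$. Put
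\[
\Omega_t(r)=\Delta(\omega_t,r)^n,\qquad\Lambda_t(r)=\max_{\zz\in\Omega_t(r)}\|h(t,\zz)\| .
\]
By the Schwarz lemma, a holomorphic function $f:\HH^n\to\HH$ maps $\Omega_t(r)$ into $\Delta(f(\omega_t\one),r)$. Thus on $\Omega_t(r)$ every $q_u$ lies in $\Delta(m,r)$, and by convexity so does every $(Sq)_u$. This has two consequences. First,
\begin{equation}\label{invariant}
\zz\in\Omega_t(r)\quad\Longrightarrow\quad\zz(\tau)\in\Omega_\tau(r)\quad(0\le\tau\le t).
\end{equation}
Second, on $\Omega_t(1/2)$
\begin{equation}\label{compar}
|q_u-m|\le2b,\qquad b/3\le b_u\le3b,\qquad|m|/7\le|q_u|\le3|m| .
\end{equation}

\begin{lemma}\label{firstorder}
There is an absolute constant $K_0\ge1$ such that $\|\nabla\Phi\|\le K_0\eps/\eta_t$ on $\Omega_t(1/2)$.
\end{lemma}

\begin{proof}
Differentiation gives $\nabla\Phi=-J^0Q^{-1}a=-Q(I-B)^{-1}a$, where $a_u=\sum_{l\ge1}(B^l)_{uu}$. By (\ref{markov}),
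\begin{equation}\label{gradPhi}
\partial_v\Phi=-b_v\big[(I-U\Pi)^{-1}Wa\big]_v .
\end{equation}
By (\ref{markov}) and (\ref{compar}), $\|\Pi\|\le1-\kappa$ with $\kappa=c|m|^2\eta_t/b$. Hence $(I-\Pi)^{-1}$ and $(I-U\Pi)^{-1}$ have norm at most $1/\kappa$, and the first matrix dominates the second entrywise.

Let $f_l(u)=W_{uu}^2(B^l)_{uu}$ and $f=\sum_{l\ge2}f_l$. Since $W^{-1}=(I-\bar U)/(2i)$, we can write
\begin{equation}\label{split}
Wa=a'+\frac1{2i}(I-\bar U)f,\qquad a'_u=W_{uu}B_{uu},\qquad\|a'\|\le C\eps|m|^3/b .
\end{equation}
Let $X_j(u)$ be the $u^{\rm th}$ row of $WB^j$. As $B$ is symmetric,
\[
f_{j+j'}(u)=X_j(u)\cdot X_{j'}(u),\qquad X_{j+1}(u)=U_{uu}\sum_w\Pi_{uw}X_j(w).
\]
Put $\nu_j(u)=|X_j(u)|_2^2$. From $\sum_ws_{uw}^2\le\eps$ we get $\|\nu_1\|\le\beta:=C\eps|m|^6/b^2$. Therefore $|X_j(u)|_2\le(1-\kappa)^{j-1}\sqrt\beta$. All the series below thus converge, and
\[
\|f_2\|,\|f_3\|\le\beta,\qquad\|f\|\le\beta/\kappa .
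\]

Fix $u$ and choose a random index $w$ with probabilities $\Pi_{uw}$. The missing mass is given to an extra index at which all $X_j$ vanish. The vector $X_j(w)$ has mean $\bar U_{uu}X_{j+1}(u)$, and its mean squared distance from this mean is $V_j(u)$, where $V_j=\Pi\nu_j-\nu_{j+1}\ge0$. For $j+j'=l$, the bilinear covariance of $X_j(w)$ and $X_{j'}(w)$ is $\Gamma_l(u)$, where
\[
\Gamma_l=\Pi f_l-\bar U^2f_{l+2}.
\]
By the Cauchy--Schwarz inequality, $|\Gamma_{2j}|\le V_j$ and $|\Gamma_{2j+1}|\le(V_j+V_{j+1})/2$ coordinatewise. Hence $\Gamma=\sum_{l\ge2}\Gamma_l$ satisfies
\[
|\Gamma|\le2\sum_{j\ge1}V_j=2\nu_1-2(I-\Pi)\sum_{j\ge1}\nu_j .
\]
Applying the nonnegative matrix $(I-\Pi)^{-1}$ and discarding the nonpositive term, we obtain
\[
\big\|(I-U\Pi)^{-1}U\Gamma\big\|\le\big\|(I-\Pi)^{-1}|\Gamma|\,\big\|\le2\big\|(I-\Pi)^{-1}\nu_1\big\|\le2\beta/\kappa .
\]
On the other hand, summing the definition of $\Gamma_l$ over $l\geq2$ gives
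\[
(I-\bar U)f=(I-U\Pi)f-\bar U(f_2+f_3)+U\Gamma .
\]
Thus $\|(I-U\Pi)^{-1}(I-\bar U)f\|\le5\beta/\kappa$. With (\ref{gradPhi}) and (\ref{split}) this yields
\[
\|\nabla\Phi\|\le\frac{Cb}{\kappa}\left(\frac{\eps|m|^3}{b}+\frac{\eps|m|^6}{b^2}\right)\le\frac{C\eps}{\eta_t}\big(|m|b+|m|^4\big),
\]
and (\ref{msize}) finishes the proof.
\end{proof}

\begin{lemma}\label{source}
Suppose that $\Lambda_t(0)\le b$, and let $\Lambda=\Lambda_t(1/4)$. Then $\Lambda^2\le7b\,\Lambda_t(1/8)$, and on $\Omega_t(1/8)$
\[
\|J-J^0\|\le\frac{C\Lambda}{\eta_t},\qquad
\|\nabla(e-e^0)\|\le\frac{C\eps\Lambda}{\eta_t^2}+\frac{C\eps^2}{\eta_t^3}.
\]
\end{lemma}

\begin{proof}
At $\omega_t\one$ we have $|g_u-m|\le b$ and $\im g_u\le2b$. The Schwarz lemma then gives $|g_u-m|\le5b$ on $\Omega_t(1/2)$. Hence $\|g\|\le6|m|$ there, and $\Lambda_t(1/2)\le7b$. Let $\phi$ be a M\"obius map of the unit disc onto $\HH$ with $\phi(0)=\omega_t$. The first assertion follows from Hadamard's three circles theorem, with radii $1/8$, $1/4$, $1/2$, applied to the functions $\zeta\mapsto h_v(t,\phi(\zeta\alpha_1),\dots,\phi(\zeta\alpha_n))$ with $\|\alpha\|\le1$.

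Next let $f=(f_v)$ be holomorphic, with $\|f\|\le L$, on a polydisc of radius $c\eta_t$. At its center, Cauchy's estimates give
\[
|(\alpha\cdot\nabla)f_v|\le CL/\eta_t,\qquad|(\alpha\cdot\nabla)(\alpha'\cdot\nabla)f_v|\le CL/\eta_t^2\qquad(\|\alpha\|,\|\alpha'\|\le1).
\]
It follows that
\begin{equation}\label{cauchy}
\sum_u|\partial_uf_v|\le\frac{CL}{\eta_t},\qquad
|D_u^jf_v|\le CL\Big(\frac{\eps}{\eta_t}\Big)^j\quad(j=1,2),\qquad
\sum_u|D_u^2f_v|\le\frac{C\eps L}{\eta_t^2}.
\end{equation}
For the last bound, choose numbers $\chi_u$ of modulus one such that
\[
\sum_u|D_u^2f_v|=\sum_{w,w'}\partial_w\partial_{w'}f_v\sum_u\chi_us_{uw}s_{uw'},
\]
and apply Proposition \ref{groth} to $X_w=(\chi_us_{uw})_u$ and $Y_{w'}=(s_{uw'})_u$. These vectors have length at most $\sqrt\eps$.

Every point of $\Omega_t(1/8)$ is the center of a polydisc of radius $c\eta_t$ contained in $\Omega_t(1/4)$. So (\ref{cauchy}) applies there to $h$ with $L=\Lambda$, and to $g$ and $q$ with $L=6|m|$. This proves the bound on $J-J^0$.

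The three maps $g,q,h$ have symmetric Jacobians. If $f$ is one of them, then $R_uf:=\sum_ws_{uw}D_uf_w$ satisfies $|R_uf|\le C\eps L/\eta_t$ and $\partial_vR_uf=D_u^2f_v$. Applying $D_u$ to (\ref{geq}) and (\ref{qeq}), we find
\[
e_u=g_u^2(s_{uu}+tR_ug)+t(e_u^2-g_uD_ue_u),\qquad e_u^0=q_u^2(s_{uu}+tR_uq).
\]
Therefore
\begin{equation}\label{three}
e_u-e_u^0=h_u(g_u+q_u)(s_{uu}+tR_ug)+tq_u^2R_uh+t(e_u^2-g_uD_ue_u).
\end{equation}
Apply $\partial_v$ and sum over $u$, using $\partial_vf_u=\partial_uf_v$. By the product rule and (\ref{cauchy}), the first two terms of (\ref{three}) contribute at most
\[
\frac{C|m|\Lambda}{\eta_t}\Big(\eps+\frac{\eps|m|}{\eta_t}\Big)+\frac{C|m|^2\eps\Lambda}{\eta_t^2},
\]
which is at most $C\eps\Lambda/\eta_t^2$ by (\ref{msize}). For the third term,
\[
\partial_v(e_u^2-g_uD_ue_u)=2e_u\,D_u\partial_ug_v-(D_ue_u)\,\partial_ug_v-g_u\,D_u^2\partial_ug_v .
\]
Here $|g_u|\le6$, while $|e_u|\le C\eps/\eta_t$ and $|D_ue_u|\le C\eps^2/\eta_t^2$ by (\ref{cauchy}). Lemma \ref{tree} with $y=\eta_t/3$ bounds the sum over $u$ by $C\eps^2/\eta_t^3$.
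\end{proof}

We can now compare $g$ with $q$.

\begin{proposition}\label{flow}
There is an absolute constant $K$ such that if $\eta b\ge K\eps$, then
\begin{equation}\label{local0}
\max_v|g_v(1,z\one)-m|\le C\eps/\eta
\end{equation}
and, with principal logarithms,
\begin{equation}\label{potential}
\left|\int\log(z-\xi)\,d(\mu_S-\sigma)(\xi)+\frac1{2n}\Tr\log(I-m^2S)\right|\le\frac{C\eps^2}{\eta b}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\LL=\partial_t-(Sq)\cdot\nabla$ be the derivative along the characteristics (\ref{char}). Since $\LL q=0$,
\[
\LL\Phi=-\tfrac12\Tr\big((I-B)^{-1}QSQ\big)=-\tfrac12e^0 .
\]
Taking gradients here and in (\ref{burgers}) gives
\[
\LL\nabla\Phi=J^0S\nabla\Phi-\tfrac12\nabla e^0,\qquad\LL h=JSh-\tfrac12\nabla e .
\]
Thus $\tilde h=h-\nabla\Phi$ vanishes at time $0$ and solves
\[
\LL\tilde h=J^0S\tilde h+\rho,\qquad\rho=(J-J^0)Sh-\tfrac12\nabla(e-e^0).
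\]
Along a characteristic $Q$ is constant, so $(Q^{-2}-\tau S)\tilde h$ has derivative $(Q^{-2}-\tau S)\rho$. Integrating and multiplying by $J^0(t,\zz)$, we obtain
\begin{equation}\label{duhamel}
\tilde h(t,\zz)=\int_0^t\big(I+(t-\tau)J^0(t,\zz)S\big)\,\rho(\tau,\zz(\tau))\,d\tau .
\end{equation}
Let $\zz\in\Omega_t(1/8)$. By (\ref{compar}), and (\ref{cauchy}) for $q-m\one$, we have $\|J^0(t,\zz)\|\le Cb/\eta_t$. As $\eta_\tau=\eta_t+(t-\tau)b$, the matrix in (\ref{duhamel}) has norm at most $C\eta_\tau/\eta_t$.

We claim that if $K\ge2K_0$ is large enough, then
\begin{equation}\label{boot}
\Lambda_\tau(1/8)\le2K_0\eps/\eta_\tau
\end{equation}
for all $\tau\in[0,1]$. Suppose that (\ref{boot}) holds on $[0,t]$. Its right side is at most $b$, so Lemma \ref{source} applies at each $\tau\le t$. Both $\Lambda_\tau(1/4)$ and $\eps/\eta_\tau$ are then at most $C\sqrt{b\eps/\eta_\tau}$. In view of (\ref{invariant}), that lemma gives
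\[
\|\rho(\tau,\zz(\tau))\|\le C\eps\,\eta_\tau^{-2}\sqrt{b\eps/\eta_\tau}.
\]
By (\ref{duhamel}),
\[
\|\tilde h(t,\zz)\|\le\frac{C\eps\sqrt{b\eps}}{\eta_t}\int_0^t\eta_\tau^{-3/2}\,d\tau
\le\frac{C\eps}{\eta_t}\sqrt{\frac{\eps}{b\eta_t}}\le\frac{C}{\sqrt K}\cdot\frac{\eps}{\eta_t},
\]
where $C$ does not depend on $K$. Fix $K\geq 2K_0$ so that $C/\sqrt K\le K_0/2$. Lemma \ref{firstorder} then gives $\Lambda_t(1/8)\le\frac32K_0\eps/\eta_t$. The function $t\mapsto\eta_t\Lambda_t(1/8)$ is continuous and vanishes at $0$, so it never reaches $2K_0\eps$. This proves (\ref{boot}), and the case $\tau=1$ contains (\ref{local0}).

Along the characteristic $t\mapsto\omega_t\one$ we have $q=Sq=m\one$, so by (\ref{burgers})
\[
\LL(F-\Phi)=-\tfrac n2m^2+\tfrac12h\cdot Sh-\tfrac12\sum_uD_uh_u .
\]
The set $\Omega_t(1/8)$ contains a polydisc of radius $c\eta_t$ about $\omega_t\one$. By (\ref{boot}) and (\ref{cauchy}), the last two terms therefore have modulus at most $Cn\eps^2/\eta_t^2$. Their integral over $[0,1]$ has modulus at most $Cn\eps^2/(\eta b)$.

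At $t=0$ we have $F-\Phi=-n\log(z+m)$. Since $P(t,w\one)=\prod_j(w-\sqrt t\,\xi_j)$, at $t=1$ we have
\[
F-\Phi=-\sum_j\log(z-\xi_j)-\tfrac12\Tr\log(I-m^2S).
\]
Finally, $\log(z+m)+m^2/2=\int\log(z-\xi)\,d\sigma(\xi)$, because both sides have derivative $-m$ and equal $\log z+o(1)$ at infinity. This proves (\ref{potential}).
\end{proof}

\begin{proof} (of Theorem \ref{main}).
Write $g_v(z)=g_v(1,z\one)$. By (\ref{resolvent}) it is the Stieltjes transform of a probability measure. Any such transform $f$ satisfies $|f|\le1/\eta$ and $|f'|\le\im f/\eta$ at $x+i\eta$, and $\eta\im f(x+i\eta)$ is nondecreasing in $\eta$. If $K\eps\ge1$, both assertions are therefore trivial.

Let $K\eps<1$ and fix $x\in\R$. The function $\eta\im m(x+i\eta)$ increases continuously from $0$ to $1$, so it equals $K\eps$ at some $\eta_*>0$. For $\eta\ge\eta_*$, (\ref{local}) is (\ref{local0}). For $\eta\le\eta_*$ and $f\in\{g_v,m\}$, monotonicity and (\ref{local0}) at $\eta_*$ give $\eta\im f(x+i\eta)\le C\eps$. Hence $|f'(x+i\eta)|\le C\eps/\eta^2$, and integration from $\eta$ to $\eta_*$ proves (\ref{local}) in this range as well.

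For (\ref{kolm}) take $z=x+i\eta_*$. If $\xi\in\R$ and $y=(\xi-x)/\eta_*$, then
\[
\im\log(z-\xi)+\re\frac{\eta_*}{\xi-z}=\frac\pi2+\arctan y+\frac y{1+y^2}=\int_{-\infty}^y\frac{2\,da}{(1+a^2)^2}.
\]
This differs from $\pi\one_{\{\xi>x\}}$ by at most $\pi/(1+y^2)=\pi\eta_*\im(\xi-z)^{-1}$. As $p_S'=\sum_vp_S^v$, the Stieltjes transform of $\mu_S$ is $G=\frac1n\sum_vg_v$. Integrating against $\mu_S$ and $\sigma$, we get
\[
\pi\big|(\mu_S-\sigma)((x,\infty))\big|\le\left|\im\int\log(z-\xi)\,d(\mu_S-\sigma)(\xi)\right|+\eta_*|G-m|+\pi\eta_*\im(G+m).
\]
The last two terms are at most $C\eps$ by (\ref{local0}) and the choice of $\eta_*$. By (\ref{potential}), the first is at most $C\eps+\frac1{2n}|\im\Tr\log(I-m^2S)|$.

For $|w|<1$ we have $|\im(\log(1-w)+w)|\le C|w|^2$. This follows from the power series when $|w|\le1/2$, and from $|\arg(1-w)|\le\pi/2$ otherwise. The eigenvalues of $S$ lie in $[-1,1]$, so
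\[
|\im\Tr\log(I-m^2S)|\le\Tr S+C\Tr S^2\le Cn\eps .
\]
This proves (\ref{kolm}).
\end{proof}

\begin{remark}
Let $dS$ be the adjacency matrix of a simple $d$-regular graph, and choose a matching $\mathcal M$ of this graph with probability proportional to $\lambda^{|\mathcal M|}$. By (\ref{pS}), the probability that $v$ is uncovered is $zp_S^v(z)/p_S(z)$ at $z=i(\lambda d)^{-1/2}$. By (\ref{local}) it equals
\[
\frac{2}{1+\sqrt{1+4\lambda d}}+O\Big(\frac1d\Big)
\]
uniformly in the graph, in $v$ and in $\lambda>0$. For $\lambda=1$ this is the asymptotic formula of Kahn and Kim \cite{KK}, with error $O(1/d)$.
\end{remark}

\section{The power sums of the roots of $p_S$}\label{moments}

Let $M_S(k)=\sum_j\xi_j^k$. By (\ref{pS}) the roots are symmetric about the origin, so $M_S(k)=0$ for odd $k$. The next theorem identifies the second term of (\ref{KMformula}) for an arbitrary profile. We use Godsil's description of the power sums by tree-like walks \cite{Go}. Comparing such walks with unrestricted labellings of trees also underlies the first-order estimate in \cite{HS}.

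\begin{theorem}\label{mom}
For every variance profile $S$ and every $k\ge1$,
\[
0\le M_S(2k)-nC_k+\sum_{j=1}^k\binom{2k}{k-j}\Tr S^j\le\frac{k^2}{2}\binom{2k}{k}\,n\eps^2 .
\]
\end{theorem}

\begin{proof}
Expand $p_S'/p_S=-\sum_vg_v$ at infinity and use (\ref{resolvent}). This shows that $M_S(2k)$ is the sum over $v$ of the total weight of the closed walks of length $2k$ from the root in the tree of paths of $v$.

The distances from the root along such a walk form a Dyck path. It encodes a rooted plane tree $\mathcal T$ with $k$ edges, in which every step away from the root creates a new vertex. Label this vertex by the index appended in that step, and label the root by $v$. The walks then correspond bijectively to labelled plane trees in which no vertex has the same label as one of its proper ancestors. The weight of a walk is the product of $s_{uw}$ over the edges of $\mathcal T$, where $u,w$ are the labels of the endpoints.

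Label $\mathcal T$ at random. The root gets a uniform label, and the children of a vertex labelled $u$ get independent labels with distribution $(s_{uw})_w$. Since $S$ is doubly stochastic, every label is uniform. By a \emph{pair} we mean a vertex together with one of its proper ancestors. Let $N_{\mathcal T}$ count the pairs with equal labels. Then
\begin{equation}\label{prob}
M_S(2k)=n\sum_{\mathcal T}\mathbb P(N_{\mathcal T}=0),
\end{equation}
where the sum has $C_k$ terms. By Bonferroni's inequalities,
\begin{equation}\label{bonf}
0\le\mathbb P(N_{\mathcal T}=0)-1+\E N_{\mathcal T}\le\E\binom{N_{\mathcal T}}2 .
\end{equation}

A pair at distance $j$ has equal labels with probability $\frac1n\Tr S^j$. Such pairs correspond to the vertices of depth at least $j$. Plane trees with a marked vertex of depth $i$ have generating function $x^ic(x)^{2i+1}$, where $c(x)=\sum_kC_kx^k$. By Lagrange inversion its coefficient of $x^k$ is
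\[
\frac{2i+1}{2k+1}\binom{2k+1}{k-i}=\binom{2k}{k-i}-\binom{2k}{k-i-1}.
\]
The trees with $k$ edges therefore have $\binom{2k}{k-j}$ vertices of depth at least $j$ in total, and
\begin{equation}\label{first}
n\sum_{\mathcal T}\E N_{\mathcal T}=\sum_{j=1}^k\binom{2k}{k-j}\Tr S^j .
\end{equation}

Two different pairs both have equal labels with probability at most $\eps^2$. To see this, suppose first that their descendant vertices differ, and reveal the labels in order of increasing depth. Each of the two descendants must receive a label that is already determined, which has conditional probability at most $\eps$. If the pairs are $(a,y)$ and $(a',y)$, with $a$ an ancestor of $a'$, then the event is the same as for the pairs $(a,a')$ and $(a',y)$, and the first case applies.

The number of pairs in $\mathcal T$ is the sum of the depths of its $k$ non-root vertices. By the Cauchy--Schwarz inequality,
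\[
\sum_{\mathcal T}\E\binom{N_{\mathcal T}}2\le\frac{k\eps^2}2\sum_{\mathcal T}\sum_{y\in\mathcal T}{\rm depth}(y)^2
=\frac{k\eps^2}2\sum_{j=1}^k(2j-1)\binom{2k}{k-j}\le\frac{k^2\eps^2}2\binom{2k}k .
\]
The last step uses the telescoping identity $j\binom{2k}{k-j}=k\binom{2k-1}{k-j}-k\binom{2k-1}{k-j-1}$. Summing (\ref{bonf}) over $\mathcal T$ and using (\ref{prob}) and (\ref{first}) completes the proof.
\end{proof}

\begin{remark}
If $s_{uv}=1/n$ for all $u,v$, then $\Tr S^j=1$. Since $\sum_{j=1}^k\binom{2k}{k-j}=2^{2k-1}-\binom{2k-1}k$, we recover (\ref{KMformula}), with a remainder between $0$ and $\frac{k^2}2\binom{2k}kn^{k-1}$ for all $n$ and $k$.
\end{remark}

The fourth moment is enough to show that the order of (\ref{kolm}) cannot be improved.

\begin{proposition}\label{lower}
For every variance profile, $d_K(\mu_S,\sigma)\ge\Tr(S+S^2)/(32n)$. In particular, if $dS$ is the adjacency matrix of a simple $d$-regular graph, then
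\[
\frac1{32d}\le d_K(\mu_S,\sigma)\le\frac Cd .
\]
\end{proposition}

\begin{proof}
By (\ref{prob}), $M_S(2k)\le n4^k$ for all $k$, so all roots lie in $[-2,2]$. Integration by parts gives
\[
\Big|\int x^4\,d(\mu_S-\sigma)\Big|\le d_K(\mu_S,\sigma)\int_{-2}^24|x|^3dx=32\,d_K(\mu_S,\sigma).
\]
Evaluating (\ref{prob}) on the two plane trees with two edges, we find $M_S(4)=2\sum_v(1-s_{vv})^2-\sum_{u\ne v}s_{uv}^2$. The fourth moment of $\sigma$ is $2$, and
\[
2n-M_S(4)=4\Tr S-3\sum_vs_{vv}^2+\Tr S^2\ge\Tr(S+S^2).
\]
This proves the lower bound. For a $d$-regular graph $\Tr S=0$, $\Tr S^2=n/d$ and $\eps=1/d$, and the upper bound is Theorem \ref{main}.
\end{proof}

\section{Concluding remarks}

Hermite polynomials are the matching polynomials of complete graphs. By Proposition \ref{lower}, the normalized matching roots of any $d$-regular graph are as close to the semicircle law as the normalized roots of $H_{d+1}$, up to a constant factor. One consequence is that no root of the matching polynomial of a $d$-regular graph on $n$ vertices has multiplicity greater than $Cn/d$.

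The polynomial $p_S$ does not depend on the diagonal of $S$, so the diagonal can absorb small irregularities. For a graph with degrees between $d-r$ and $d$, put weight $1/d$ on each edge and $s_{vv}=1-\deg(v)/d$. Theorem \ref{main} then gives the bound $C(1+r)/d$.

We have not tried to optimize the constants. For strongly inhomogeneous profiles $\frac1n\Tr(S+S^2)$ can be much smaller than $\eps$, and our two bounds no longer match. We do not know whether the lower bound gives the true order for every profile.

\end{document}
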